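# The Polynomial-Time Regret of Stochastic Linear Optimization on Changing Polytopes Is $d^{9/8}\sqrt T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear optimization with bandit feedback when an adaptive adversary presents a new polytope, described by a linear program, at every step. The minimax regret is of order $d\sqrt T$ up to logarithms, while known polynomial-time algorithms guarantee $d^{3/2}\sqrt T$. We give a polynomial-time algorithm with expected regret $\tilde O(d^{9/8}\sqrt T+d^{11/8}C)$, where $C$ is an unknown amount of adversarial corruption. Under the non-uniform Exponential Time Hypothesis, no polynomial-time algorithm improves the exponent $9/8$, even when $C=0$.

## 1 Introduction

In stochastic linear optimization, a player repeatedly picks a point of a decision set in $\mathbb R^d$ and sees its noisy inner product with a hidden vector. Optimistic algorithms attain the minimax regret $\tilde O(d\sqrt T)$, even when an adaptive adversary chooses the decision sets (Dani et al., 2008; Abbasi-Yadkori et al., 2011). On polytopes, however, each optimistic step is NP-hard. Thompson sampling is efficient, but its guarantee is $\tilde O(d^{3/2}\sqrt T)$. Agrawal and Goyal (2013) ask whether efficiency has a real statistical price.

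Li, Lou and Shan (2019) study a fixed polytope with corrupted rewards. Their bound also loses powers of $d$ when the algorithm is made efficient, and they leave changing decision sets as an open problem.

We answer both questions for polytopes described by linear programs of size $m$. Our algorithm runs in polynomial time, is not told the corruption level $C$, and has expected regret
$$\tilde O\big(d^{9/8}\sqrt T+d^{11/8}C\big),$$
where $\tilde O$ hides powers of $\log(mdT)$ (Theorem 5.2). Conversely, unless 3SAT has circuits of size $2^{o(N)}$, no polynomial-time algorithm has regret $\tilde O(d^{9/8-\alpha}\sqrt T)$ on uncorrupted instances for any $\alpha>0$ (Theorem 6.1). The price of efficiency is therefore $d^{1/8}$.

The exponent has two sources. First, a linear program can hide a point that is $d^{1/4}$ times longer than every point one can find, and essentially no longer. Second, a hidden point hurts the player only when it is correlated with her estimation error. Later rewards expose the point, and it then tells her about that error. This reduces the loss from $d^{1/4}$ to its square root.

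### 1.1 Related works

For a fixed decision set, regret $\tilde O(d\sqrt T)$ is attainable efficiently (Hazan and Karnin, 2016; see also Gopalan, 2026). For adaptive polytopes, the best polynomial-time bound in the literature known to us is $\tilde O(d^{3/2}\sqrt T)$, even without corruption (Agrawal and Goyal, 2013; Zhu et al., 2022). The hardness results of Dani et al. (2008) and Zhang et al. (2025) concern the optimistic step, so they do not constrain other algorithms. Jin (2026) finds a related fourth-root cost of adaptivity, of a statistical kind, for finite menus.

With corruption and a fixed set, Lee et al. (2021) and Liu et al. (2024) sharpen the bounds of Li et al. (2019). He et al. (2022) obtain $\tilde O(d\sqrt T+dC)$ for changing sets and known $C$, using the optimistic step. We remove knowledge of $C$ by a variant of the model selection scheme of Wei et al. (2022).

Our algorithm borrows three further ideas. It combines spanners with inverse gap weighting, as in Zhu et al. (2022). It processes data backward in time so that the noise stays a martingale, as in Deshpande et al. (2018) and Jain et al. (2021). It tilts its estimate toward actions that looked good on earlier sets, in the spirit of Zhang (2022).

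The lower bound uses fingerprints resembling those of Aaronson and Wigderson (2009), a sparse superposition code (Joseph and Barron, 2012), and an adaptive form of soft covering (Wyner, 1975). Its use of earlier witnesses as advice follows Krajíček et al. (1991).

## 2 Preliminaries

The hidden vector $\theta$ satisfies $\|\theta\|\le1$. At step $t\in[T]$, an adversary who knows $\theta$ and the whole past chooses a nonempty polytope $D_t$ in the unit ball and a function $c_t:D_t\to[-1,1]$. The polytope is given to the algorithm in the form
$$\{\Phi u:\ Au\le b\},\tag{1}$$
with at most $m$ variables and $m$ inequalities. The algorithm picks $x_t\in D_t$ using fresh randomness and observes
$$y_t=\langle x_t,\theta\rangle+\eta_t+c_t(x_t).$$
Given everything up to and including $x_t$, the noise $\eta_t$ is centered and sub-Gaussian with variance proxy 1. The unknown number $C\le T$ bounds $\sum_t\sup_x|c_t(x)|$ almost surely. With $x_t^*$ an optimal point of $D_t$, the regret is
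$$\mathcal R=\sum_{t=1}^T\langle x_t^*-x_t,\theta\rangle .$$

We write $\|x\|_H^2=x^\top Hx$. Polynomial time means polynomial in $d$, $m$, $T$ and the bit length of the descriptions. We describe computations in exact arithmetic and do not track the exponentially small errors caused by rounding to polynomially many bits.

With only an optimization oracle, the radius of a convex body cannot be approximated efficiently within a factor much below $\sqrt d$ (Brieden et al., 2001). Dual solutions allow us to do better. The proof starts from the slack identity of Yannakakis (1991).

**Lemma 2.1.** Given a polytope $D$ of the form (1), a randomized algorithm finds $x'\in D$ such that, with probability at least $1-\delta$,
$$\max_{x\in D}\|x\|^2\le\Lambda\|x'\|^2,\qquad \Lambda=O\big(\sqrt{d\log 2m}\big).$$
Its running time is polynomial in the input size and $\log(1/\delta)$.

*Proof.* Draw $s=O(md^2\log(2d/\delta))$ uniform sign vectors $g_j\in\{\pm1\}^d$, and let $\omega=2+\sqrt{2\log 2m}$. With probability at least $1-\delta$,
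$$\frac1s\sum_jg_jg_j^\top\succeq\frac I2,\qquad \frac1s\sum_j\max_{i\le m}|\langle g_j,e_i\rangle|\le\omega\quad\text{for all unit }e_1,\dots,e_m .$$
The first bound is Hoeffding's inequality applied to each entry. For the second, fix a tuple $(e_i)$. The summands lie in $[0,\sqrt d]$ and have mean at most $\omega-2$, so their average exceeds $\omega-1$ with probability at most $e^{-2s/d}$. Take a union bound over the at most $(3\sqrt d)^{dm}$ tuples from a $d^{-1/2}$-net.

For each $j$, compute $h_j=\max_{x\in D}\langle g_j,x\rangle$ and an optimal dual solution $\lambda_j\ge0$. For a feasible $u$, with $x=\Phi u$ and slack vector $\sigma=b-Au\ge0$, duality gives
$$\sum_i\lambda_{ji}\sigma_i=h_j-\langle g_j,x\rangle.\tag{2}$$
Set $z_i=\frac1s\sum_j\lambda_{ji}g_j$. Optimize over $D$ in all directions $\pm g_j$ and $\pm z_i$, and return the longest point found, $x'$.

Let $\ell=\|x'\|$. Throughout $D$ we have $|\langle g_j,x\rangle|\le\sqrt d\,\ell$ and $|\langle z_i,x\rangle|\le\ell\|z_i\|$. Taking $e_i$ parallel to $z_i$ and using (2), every slack vector satisfies
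$$\sum_i\sigma_i\|z_i\|=\frac1s\sum_{j,i}\lambda_{ji}\sigma_i\langle g_j,e_i\rangle\le2\sqrt d\,\ell\,\omega .$$
Let $\sigma$ and $\sigma'$ belong to an arbitrary $x\in D$ and to $x'$. By (2) again,
$$\tfrac12\|x-x'\|^2\le\frac1s\sum_j\langle g_j,x-x'\rangle^2=\sum_i(\sigma_i'-\sigma_i)\langle z_i,x-x'\rangle\le8\sqrt d\,\omega\,\ell^2 .$$
The triangle inequality finishes the proof. ∎

**Corollary 2.2.** For $D$ in the unit ball, one can find in polynomial time, with high probability, a list $S$ of $O(d\log 2T)$ points of $D$ such that $H=I/T+\sum_{x\in S}xx^\top$ satisfies $\|v\|_{H^{-1}}^2\le\Lambda$ for all $v\in D$.

*Proof.* Start with $S$ empty and apply Lemma 2.1 to $H^{-1/2}D$. If the resulting $x\in D$ has $\|x\|_{H^{-1}}>1$, add it to $S$ and repeat. Otherwise stop. Each addition at least doubles $\det H$, so $2^{|S|}\le(1+T|S|/d)^d$. ∎

## 3 The BRE algorithm

Backward Review Exploration (BRE) takes a corruption budget $Z\in[d^{-1/4}\sqrt T,\,3T]$. Section 5 removes this input. By padding, assume $T=2^{L-1}\ge2$. The parameters are
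$$k=d^{1/4},\quad \varepsilon=\frac{d^{7/8}}Z,\quad \rho=\frac1{L+1},\quad \beta=10\sqrt d\log 2T,\quad \lambda=2+2\log(1+T^3),$$
$$\psi=\frac{20\sqrt k}\rho\Big(\sqrt d+\sqrt{2\log(20T/\rho)}\Big),\qquad \gamma=\frac{\rho k\varepsilon}{64\lambda K\Lambda}.$$
Here $\Lambda$ is the factor of Lemma 2.1 for $m+1$ inequalities, and $K=\tilde O(d)$ is a fixed bound on the length of the lists $S_t$ below. We choose $\delta$ so that all calls to Lemma 2.1 succeed together with probability at least $1-1/T$.

The algorithm gives each step a weight $w_t\in(0,1]$ and maintains
$$V_n=kI+\sum_{s\le n}w_sx_sx_s^\top,\qquad \hat\theta_n=V_n^{-1}\sum_{s\le n}w_sx_sy_s,\qquad M_t=kV_{t-1}^{-1}\preceq I .$$
We abbreviate $\|x\|_{V_{t-1}^{-1}}$ to $\|x\|_t$.

**Blocks.** Level $i\in[L]$ splits $[T]$ into consecutive blocks $I$ of length $2^{i-1}$, with $n(I)=\max I$. Level 0 has the blocks $\{t\}$, with $n(\{t\})=t-1$. At each level, the odd-numbered blocks form one *chain* and the even-numbered blocks form another. Each block has a *starting vector*
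$$\nu_I=\hat\theta_{n(I)}+V_{n(I)}^{-1}G_I .$$
For the first block of a chain, $G_I=0$. Otherwise let $I^-$ be the preceding block of the chain. Then $G_I$ is $G_{I^-}+\gamma h_{I^-}$, scaled down if necessary to have $V_{n(I)}^{-1}$-norm at most $\beta$. The corrections $h_I$ are defined in (3).

**Algorithm 1: BRE($Z$), step $t$.**

1. Let $\mu_t$ be the starting vector of the level-0 block $\{t\}$, and let $\hat x_t$ maximize $\langle x,\mu_t\rangle$ over $D_t$. Define
$$\Delta_t(x)=\langle\hat x_t-x,\mu_t\rangle,\qquad f_t(\xi)=\max_{x\in D_t}\big(|\langle x,\xi\rangle|-\Delta_t(x)\big).$$
2. Form a list $S_t$ consisting of:
   - the point $\hat x_t$;
   - a maximizer in $f_t(20\rho^{-1}M_t^{1/2}g_t)$, for a fresh $g_t\sim N(0,I)$;
   - the lists of Corollary 2.2 for the slices $\{x\in D_t:\Delta_t(x)\le r\}$, where $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to the first $r\ge2+4\beta$.
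3. Let $x_t^\circ$ maximize $\psi\|x\|_t-\Delta_t(x)$ over $S_t$. Let $\varepsilon_t$ be the larger of this maximum and $\varepsilon$, and set $w_t=\varepsilon/\varepsilon_t$.
4. Propose $x=x_t^\circ$ or a uniform element $x$ of $S_t$, each with probability $1/2$. Play $x$ with probability $\varepsilon_t/(\varepsilon_t+\Delta_t(x))$. Otherwise play $\hat x_t$.
5. For each level $i\ge1$ with a block $I$ ending at $t$, *review* $I$. Start from $Y=\nu_I$. For $s\in I$ in decreasing order, set
$$Y\leftarrow Y+w_sM_sx_s\big(y_s-\langle x_s,Y\rangle\big),\qquad Y_s^i=Y,$$
$$v_s^i\in\arg\max_{v\in D_s}\big(\langle v,Y_s^i-\mu_s\rangle-i\rho\,\Delta_s(v)\big).$$

Put $Y_t^0=\mu_t$, $v_t^0=\hat x_t$ and $v_t^{L+1}=x_t^*$. Let $F_s=I-w_sM_sx_sx_s^\top$ and $B_{t,n}=F_tF_{t+1}\cdots F_n$, with $B_{t,t-1}=I$. For a block $I$ of level $i$, define
$$u_t^i=v_t^{i+1}-v_t^i,\qquad h_I=\sum_{t\in I}B_{t,n(I)}^\top u_t^i .\tag{3}$$
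For $i<L$, the vector $h_I$ is known once the level-$(i+1)$ block containing $I$ has been reviewed. This happens before the next block of the chain needs it. The correction at level $L$ appears only in the analysis.

Thus each level learns to imitate the level above it, which has more hindsight. Apart from matrix arithmetic, BRE solves polynomially many linear programs.

## 4 Parameter estimation

Let $\mathbb E_t$ denote expectation given everything before line 4 of step $t$. Set
$$\Sigma_t=\mathbb E_t[x_tx_t^\top],\qquad W_t=w_t(\Sigma_t+I/T).$$

**Lemma 4.1.**

(a) $\mathbb E_t\Delta_t(x_t)\le\varepsilon_t$, $\ \psi\|\hat x_t\|_t\le\varepsilon_t$, and $\psi\,\mathbb E_t\|x_t\|_t\le2\varepsilon_t$.

(b) $\mathbb E\sum_t\varepsilon_t\le\varepsilon T+8\psi^2d\log(1+T)/\varepsilon$.

(c) If $\|\mu_t\|\le1+2\beta$ and the calls to Lemma 2.1 succeed, then every $v\in D_t$ satisfies
$$\|v\|_{W_t^{-1}}^2\le\frac{4K\Lambda}\varepsilon\big(\varepsilon_t+\Delta_t(v)\big).$$

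*Proof.* Every $x\in S_t$ has $\psi\|x\|_t\le\varepsilon_t+\Delta_t(x)$. Together with the acceptance probability in line 4, this gives (a).

If $\varepsilon_t>\varepsilon$, equality holds for $x_t^\circ$, so $\psi\,\mathbb E_t\|x_t\|_t\ge\varepsilon_t/2$. In all cases, therefore,
$$\varepsilon_t\le\varepsilon+\frac{4\psi^2}\varepsilon\,\mathbb E_t\big[w_t\|x_t\|_t^2\big].$$
Since $w_t\|x_t\|_t^2\le1$, the sum of these terms is at most $2\log(\det V_T/\det V_0)\le2d\log(1+T)$. This proves (b).

For (c), note that $\Delta_t(v)\le2+4\beta$. The smallest slice containing $v$ has $r\le\max\{\varepsilon,2\Delta_t(v)\}$. Each entry of its list is proposed and accepted with probability at least $\varepsilon_t/(4K(\varepsilon_t+\Delta_t(v)))$. Hence $W_t\succeq\varepsilon H/(4K(\varepsilon_t+\Delta_t(v)))$, where $H$ is the matrix of Corollary 2.2 for that slice. ∎

### 4.1 Error of the backward estimates

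Let $t$ lie in the level-$i$ block $I$, and let $n=n(I)$. Unrolling line 5 gives
$$Y_t^i-\theta=B_{t,n}(\nu_I-\theta)+\xi_t^i+\zeta_t^i,\tag{4}$$
where
$$\xi_t^i=\sum_{s=t}^nw_sB_{t,s-1}M_sx_s\,\eta_s,\qquad \zeta_t^i=\sum_{s=t}^nw_sB_{t,s-1}M_sx_s\,c_s(x_s).$$
The vector $\bar x_s=\sqrt{w_s}M_s^{1/2}x_s$ has norm at most 1, and
$$F_s=M_s^{1/2}(I-\bar x_s\bar x_s^\top)M_s^{-1/2}.\tag{5}$$

The noise $\xi_t^i$ is generated after $D_t$ is chosen. It therefore behaves like an independent Gaussian vector, although the later sets are adaptive.

**Lemma 4.2.** $\mathbb Ef_t(4\xi_t^i/\rho)\le\mathbb E\varepsilon_t+1/T$.

*Proof.* The coefficient $a_s=w_sB_{t,s-1}M_sx_s$ is determined before $\eta_s$. By (5), $M_{s+1}\preceq M_s$ and $w_s\le1$,
$$B_{t,s}M_{s+1}B_{t,s}^\top\preceq B_{t,s-1}M_sB_{t,s-1}^\top-a_sa_s^\top .$$
Thus $\sum_sa_sa_s^\top\preceq M_t$. The function $f_t$ is convex, and both $f_t$ and $M_t$ are determined before $g_t$ is drawn. By Lemma A.3,
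$$\mathbb Ef_t(4\xi_t^i/\rho)\le\mathbb Ef_t(20\rho^{-1}M_t^{1/2}g_t).$$
The maximizer $x$ on the right lies in $S_t$ and has $\sqrt k\|x\|_t\le1$. Therefore
$$f_t(20\rho^{-1}M_t^{1/2}g_t)\le\varepsilon_t+\frac{20}\rho\Big(\|g_t\|-\sqrt d-\sqrt{2\log(20T/\rho)}\Big)_+ .$$
By Gaussian concentration, the last term has mean at most $1/T$. ∎

Next we show that a review forgets its starting vector in the directions being explored.

**Lemma 4.3.** With probability at least $1-1/T$, for all $0\le n\le T$ and $z\in\mathbb R^d$,
$$\sum_{t\le\min(n+1,T)}\|B_{t,n}z\|_{W_t}^2\le\frac\lambda k\|z\|_{V_n}^2 .$$

*Proof.* Define
$$H_n=\frac12\sum_{t\le n}w_tM_{n+1}^{1/2}B_{t,n}^\top\Sigma_tB_{t,n}M_{n+1}^{1/2}.$$
Put $\bar\Sigma=\mathbb E_n[\bar x_n\bar x_n^\top]$ and $P=H_{n-1}+\bar\Sigma/2$. By (5), $H_n=O^\top PO$, where
$$O=(I-\bar x_n\bar x_n^\top)M_n^{-1/2}M_{n+1}^{1/2},\qquad OO^\top\preceq I-\bar x_n\bar x_n^\top .$$

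The function $\phi(x)=e^x-1$ is convex and vanishes at 0. Jensen's inequality, applied in an eigenbasis of $O^\top PO$, gives $\operatorname{tr}\phi(O^\top PO)\le\operatorname{tr}(O^\top\phi(P)O)$. As $\phi(P)\succeq0$, it follows that
$$\mathbb E_n\operatorname{tr}\phi(H_n)\le\operatorname{tr}\phi(P)-\operatorname{tr}(\phi(P)\bar\Sigma).$$
Convexity of $\operatorname{tr}\phi$ gives $\operatorname{tr}\phi(P)\le\operatorname{tr}\phi(H_{n-1})+\frac12\operatorname{tr}(e^P\bar\Sigma)$. So the expected increment of $\operatorname{tr}\phi(H_n)$ is at most $\operatorname{tr}((I-e^P/2)\bar\Sigma)\le1$.

By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $\|H_n\|\le\log(1+T^3)$ for all $n$. The matrices $w_t\Sigma_t$ with $t\le n$ then contribute at most $2\log(1+T^3)\|z\|_{V_n}^2/k$.

By (5), $F_s$ contracts the $M_s^{-1}$-norm, and these norms increase with $s$. Hence $\|B_{t,n}z\|^2\le\|z\|_{V_n}^2/k$. The matrix $w_{n+1}\Sigma_{n+1}$ and the matrices $w_tI/T$ therefore add at most $2\|z\|_{V_n}^2/k$. ∎

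### 4.2 Bound analysis for the starting vectors

The corruption enters only through $\Xi=\sum_tw_t|c_t(x_t)|\,\|x_t\|_t$.

**Lemma 4.4.** Suppose the total corruption is at most $Z$ with probability at least $1-1/T$. Then, with probability $1-O(1/T)$, we have $\Xi\le\beta/k$, every block has $\|\nu_I-\theta\|_{V_{n(I)}}\le2\beta$, and every chain satisfies
$$\sum_I\langle h_I,\theta-\nu_I\rangle\le\frac{5\beta^2}\gamma+\gamma\sum_I\|h_I\|^2_{V_{n(I)}^{-1}} .$$

*Proof.* We discard a few events of total probability $O(1/T)$. Lemmas 4.1(a) and A.2, with $\psi\ge d^{5/8}$, give
$$\Xi\le4\varepsilon Z/\psi+\log T\le4d^{1/4}+\log T\le\beta/k .$$
Lemma A.1 and a union bound then give, for all $n$,
$$\|\hat\theta_n-\theta\|_{V_n}\le\sqrt k+\sqrt{d\log(1+T)+4\log T}+\Xi\le\beta .$$
Rescaling $G_I$ is a projection, in the $V_{n(I)}$-norm, onto the ball of radius $\beta$ around $\hat\theta_{n(I)}$. This ball contains $\theta$. So rescaling does not increase the distance to $\theta$, and it leaves that distance at most $2\beta$.

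Index the blocks of a chain by $j$, with times $n_j$. Write
$$A_j=V_{n_j}^{-1},\qquad a_j=V_{n_j}(\nu_j-\theta),\qquad N_j=\sum_{n_j<s\le n_{j+1}}w_sx_s\eta_s .$$
Before rescaling, $a_{j+1}$ equals $a_j+\gamma h_j+N_j$ plus a corruption term. The $A_{j+1}$-norm of that term is at most $\Xi_j$, the part of $\Xi$ from $(n_j,n_{j+1}]$. Since $\|a_{j+1}\|_{A_{j+1}}\le2\beta$,
$$\|a_{j+1}\|_{A_{j+1}}^2\le\|a_j+\gamma h_j+N_j\|_{A_{j+1}}^2+4\beta\,\Xi_j .$$

Let $E=A_j-A_{j+1}\succeq0$. Expand the square and use
$$-2\gamma a_j^\top Eh_j\le\tfrac12\|a_j\|_E^2+2\gamma^2\|h_j\|_E^2,\qquad \|\gamma h_j+N_j\|^2_{A_{j+1}}\le2\gamma^2\|h_j\|^2_{A_{j+1}}+2\|N_j\|^2_{A_{j+1}} .$$
With $X_j=\|a_j/2+N_j\|_{A_{j+1}}^2-\|a_j/2\|_{A_j}^2$, the result is
$$\|a_{j+1}\|_{A_{j+1}}^2\le\|a_j\|_{A_j}^2+2\gamma\langle h_j,\nu_j-\theta\rangle+2\gamma^2\|h_j\|_{A_j}^2+2X_j+4\beta\,\Xi_j .\tag{6}$$
For the last block, (6) holds with the left side, $X_j$ and $\Xi_j$ replaced by 0, because $\|a_j+\gamma h_j\|_{A_j}^2\ge0$.

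Although $h_j$ may depend on $N_j$, the vector $a_j$ is determined at time $n_j$. Applying Lemma A.1 successively along the chain gives $\mathbb E\exp(\frac12\sum_jX_j)\le(1+T)^{d/2}$. Hence $\sum_jX_j\le\beta^2$ for all chains, with probability at least $1-1/T$. Summing (6) and using $\|a_1\|_{A_1}^2\le4\beta^2$ completes the proof. ∎

## 5 Regret estimation

**Proposition 5.1.** If the total corruption is at most $Z$ with probability at least $1-1/T$, then BRE($Z$) has $\mathbb E\mathcal R=\tilde O(d^{11/8}Z)$.

*Proof.* Let $\mathcal E$ be the event that the conclusions of Lemmas 4.3 and 4.4 hold and all calls to Lemma 2.1 succeed. Its complement contributes $O(1)$ to the expected regret. On $\mathcal E$ we have $\|\mu_t\|\le1+2\beta$, so Lemma 4.1(c) applies.

**Exploitation.** Fix $t$, and set
$$\Psi_i=\langle v_t^i,\theta-\mu_t\rangle-i\rho\,\Delta_t(v_t^i),\qquad \delta_t^i=\Delta_t(v_t^i)+\Delta_t(v_t^{i+1}).$$
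Then $\Psi_{L+1}-\Psi_0=\langle x_t^*-\hat x_t,\theta\rangle$. The optimality of $v_t^i$, which is trivial for $i=0$, gives
$$\Psi_{i+1}-\Psi_i\le\langle u_t^i,\theta-Y_t^i\rangle-\rho\,\Delta_t(v_t^{i+1}).$$
Since $\Delta_t(v_t^0)=0$, summing over $i$ yields
$$\langle x_t^*-\hat x_t,\theta\rangle\le\sum_{i=0}^L\Big(\langle u_t^i,\theta-Y_t^i\rangle-\frac\rho2\delta_t^i\Big).\tag{7}$$

Fix a level and drop its index. Let $U_I=\sum_{t\in I}\|u_t\|_{W_t^{-1}}^2$ and $U=\sum_IU_I$. We bound the three parts of (4) on $\mathcal E$.

*Starting vectors.* By Cauchy–Schwarz and Lemma 4.3, $\|h_I\|^2_{V_{n(I)}^{-1}}\le\lambda U_I/k$. Applying Lemma 4.4 to both chains,
$$\sum_I\langle h_I,\theta-\nu_I\rangle\le10\beta^2/\gamma+\gamma\lambda U/k .$$

*Corruption.* Exchange the sums over $t$ and $s$ in $\sum_t\langle u_t,\zeta_t\rangle$. For each $s$, apply Cauchy–Schwarz and Lemma 4.3 with $n=s-1$ and $z=M_sx_s$. This gives
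$$\Big|\sum_t\langle u_t,\zeta_t\rangle\Big|\le\Xi\sqrt{\lambda kU}\le\beta\sqrt{\lambda U/k}\le\beta^2/\gamma+\gamma\lambda U/k .$$

*Noise.* By the definition of $f_t$,
$$|\langle u_t,\xi_t\rangle|\le\frac\rho4\delta_t+\frac\rho2f_t(4\xi_t/\rho).$$

Lemma 4.1(c) and the choice of $\gamma$ give $2\gamma\lambda U/k\le\frac\rho4\sum_t(2\varepsilon_t+\delta_t)$. So all terms $\delta_t$ cancel in (7), and on $\mathcal E$,
$$\sum_t\langle x_t^*-\hat x_t,\theta\rangle\le\frac{11\beta^2}{\rho\gamma}+\frac12\sum_t\varepsilon_t+\frac\rho2\sum_{i,t}f_t(4\xi_t^i/\rho).$$

**Exploration.** On $\mathcal E$,
$$\langle\hat x_t-x_t,\theta\rangle\le\Delta_t(x_t)+2\beta\big(\|\hat x_t\|_t+\|x_t\|_t\big).$$

The right sides of the last two displays are nonnegative, so we may take their expectations over the whole probability space. Lemmas 4.1 and 4.2, with $\beta/\psi=\tilde O(1)$, give
$$\mathbb E\mathcal R=\tilde O\Big(\frac{d^2\Lambda}{k\varepsilon}+\frac{kd^2}\varepsilon+\varepsilon T\Big).$$
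The first two terms are both $\tilde O(d^{9/4}/\varepsilon)=\tilde O(d^{11/8}Z)$. The third is at most $d^{11/8}Z$ because $T\le\sqrt d\,Z^2$. ∎

**Theorem 5.2.** There is a polynomial-time algorithm, not given $C$, with
$$\mathbb E\mathcal R=\tilde O\big(d^{9/8}\sqrt T+d^{11/8}C\big).$$

*Proof.* We may assume $T\ge d$, since $\mathcal R\le2T$. Write the bound of Proposition 5.1 as $\bar R(Z)=\iota\,d^{11/8}Z$, where the polylogarithmic factor $\iota\ge1$ does not depend on $Z$.

The algorithm runs in epochs, starting from $Z_0=d^{-1/4}\sqrt T+4\log T$. An epoch uses $J=2+\log_2T$ fresh copies of BRE($Z$). At each step it draws an index $j_t$, with probabilities $p_j=2^{-j}$ for $j\ge2$ and the remaining mass on $p_1$. Only copy $j_t$ acts and sees the reward. If $Z<T$, the epoch ends and $Z$ is doubled as soon as some statistic
$$E_j=\sum_{t\text{ in the epoch}}(\mathbf 1\{j_t=j\}-p_j)\,y_t$$
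exceeds $24J\bar R(Z)$. Each copy faces an instance of our model, padded with steps in which $D_t=\{0\}$.

Condition on the start of an epoch. Let $R$ be the regret so far in the epoch, and let $R_j$ be the part incurred by copy $j$. Then
$$E_j=p_jR-R_j+e_j,\qquad e_j=\sum_t(\mathbf 1\{j_t=j\}-p_j)\big(\langle x_t^*,\theta\rangle+\eta_t+c_t(x_t)\big).$$
By Doob's inequality, the maximum of $|e_j|$ over time has mean at most $3\sqrt T+2p_jC$.

Suppose $Z<C$, and choose $j$ with $Z/8<p_jC\le Z/4$. By Lemma A.2, copy $j$ receives corruption at most $Z$ with probability at least $1-1/T$. So $\mathbb ER_j\le\bar R(Z)$. Before the last step of the epoch, $E_j\le24J\bar R(Z)$. Hence $\mathbb ER=O(J\bar R(Z)/p_j)=\tilde O(d^{11/8}C)$. There are $O(\log T)$ such epochs.

Suppose $Z\ge C$. Proposition 5.1 applies to every copy, so $\mathbb ER\le J\bar R(Z)$. The maximum of $E_j$ over all $j$ and all times has mean at most $6J\bar R(Z)$. The epoch is therefore ended by the test with probability at most $1/4$. These epochs contribute a geometric series with sum at most $2J\bar R(\max\{Z_0,2C\})$. ∎

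## 6 Computational efficiency

We now show that the exponent $9/8$ cannot be lowered. The non-uniform Exponential Time Hypothesis implies that 3SAT on $N$ variables has no circuits of size $2^{o(N)}$. We only need that it has none of size $2^{O(N^{2/3})}$. Auxiliary notation in this section is independent of Sections 3–5.

**Theorem 6.1.** Assume the non-uniform Exponential Time Hypothesis. Fix a randomized polynomial-time algorithm, a number $\alpha>0$ and an integer $c\ge3$. For infinitely many $d$, there is an uncorrupted instance with standard Gaussian noise, $d^c\le T\le d^{c+1}$ and $\log m\le d^\alpha$, on which
$$\mathbb E\mathcal R\ge d^{9/8-\alpha}\sqrt T .$$

Since $\alpha$ and $c$ are arbitrary, this excludes every bound $\tilde O(d^{9/8-\alpha}\sqrt T)+\operatorname{poly}(d)$.

Fix an integer $c'\ge\max\{3,1/\alpha\}$. Let $N=h^2$ be large, let $q\in[N^{c'},2N^{c'}]$ be prime, and set
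$$d=q^2,\qquad R=2^h,\qquad r=2\sqrt{N/q}.$$
We call a vector *long* if its norm exceeds $r$.

### 6.1 Polytopes from formulas

Let $\varphi$ be a 3CNF formula on $N$ variables, split into $h$ groups of size $h$. We read a value $s\in\{0,1\}^h$ of a group as a polynomial $s(\cdot)$ of degree less than $h$ over $\mathbb F_q$. An assignment $z=(z_1,\dots,z_h)$ has the fingerprint $z(i)=(z_1(i),\dots,z_h(i))$ at each $i\in\mathbb F_q$.

Consider the following linear program. For each $i\in\mathbb F_q$ and $j\in[h]$, it has a probability distribution $p_{ij}$ on the pairs $(a,s)\in\mathbb F_q^h\times\{0,1\}^h$ with $a_j=s(i)$. The constraints are:

1. The marginal law $p_i$ of $a$ does not depend on $j$.
2. The marginal law of $s$ does not depend on $i$.
3. For every $i$, $a$ and clause,
$$\sum_{\text{literals }l\text{ of the clause}}p_{i,j(l)}\big(\{a\}\times\{s:s\text{ makes }l\text{ true}\}\big)\ge p_i(a),$$
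where $j(l)$ is the group containing the variable of $l$.

**Lemma 6.2.** If $z$ satisfies $\varphi$, the point masses at $(z(i),z_j)$ are feasible. If $\varphi$ is unsatisfiable, every feasible solution has $\sum_{i,a}p_i(a)^2\le3N$.

*Proof.* The first claim is immediate. For the second, let $\delta_{ij}(a)$ be the probability that two independent draws from $p_{ij}(\cdot\mid a)$ differ. Then $\sum_ap_i(a)^2\delta_{ij}(a)$ is the probability that two independent draws from $p_{ij}$ have $a=a'$ and $s\ne s'$. This event forces $s(i)=s'(i)$. The law of $(s,s')$ does not depend on $i$, and distinct polynomials agree at fewer than $h$ points. Summing over $i$ and $j$,
$$\sum_{i,a}p_i(a)^2\sum_j\delta_{ij}(a)\le h^2=N .$$

Fix $(i,a)$ with $p_i(a)>0$, and give each group its most likely value under $p_{ij}(\cdot\mid a)$. A draw differs from this value with probability at most $\delta_{ij}(a)$. The resulting assignment falsifies some clause. By constraint 3, a literal of that clause is true with conditional probability at least $1/3$. So $\delta_{ij}(a)\ge1/3$ for some $j$. ∎

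Let $X$ be a matrix with independent $N(0,I_d)$ columns $X_{i,a,e}$, indexed by $i\in\mathbb F_q$, $a\in\mathbb F_q^h$ and $e\in[R]$. Define
$$D(\varphi,X)=\Big\{\frac{Xu}{6\sqrt{qd}}:\ u\ge0,\ \ \sum_eu_{i,a,e}=p_i(a)\text{ for all }i,a,\ \ p\text{ feasible}\Big\}.$$
This set has the form (1) with $m=2^{O(\sqrt N\log N)}$, so $\log m\le d^\alpha$.

**Lemma 6.3.** With probability at least $1-e^{-d/4}$, the set $D(\varphi,X)$ lies in the unit ball, and it contains no long point if $\varphi$ is unsatisfiable.

*Proof.* Let $s=\lceil d/N\rceil$. A $d\times s$ Gaussian matrix has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$. There are $e^{o(d)}$ sets of $s$ columns. So, with the stated probability, all these submatrices have norm at most $3\sqrt d$.

Sort the entries of $u$ in decreasing order and cut them into groups of size $s$. The Euclidean norm of each group after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of its predecessor. As $\|u\|_1=q$,
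$$\|Xu\|\le3\sqrt d\,\big(\|u\|+\sqrt N\big).$$
Finally, $\|u\|^2\le\sum_{i,a}p_i(a)^2$. This is always at most $q$, and it is at most $3N$ when $\varphi$ is unsatisfiable. ∎

If $z$ satisfies $\varphi$, draw independent uniform indices $e_i\in[R]$ and define the *spike*
$$S=q^{-1/2}\sum_{i\in\mathbb F_q}X_{i,z(i),e_i}.\tag{8}$$
Then $S\sim N(0,I)$ and $S/(6\sqrt d)\in D(\varphi,X)$.

### 6.2 Rewards do not reveal the witness

The hidden vector will be correlated with $S$, so the rewards might help the algorithm find $z$. The random indices $e_i$ prevent this for a long time.

**Lemma 6.4.** Let $\nu$ be the uniform law on $R$ independent standard Gaussian points in $\mathbb R^d$. An observer who knows these points adaptively chooses $b_1,\dots,b_n$ with $\|b_t\|^2\le1/(8n)$. She sees $y_t=\langle b_t,x\rangle+\eta_t$, with standard Gaussian noise. Consider the total variation distance between her transcripts under $x\sim\nu$ and under $x\sim N(0,I)$. Its supremum over strategies has expectation $O(dR^{-1/4})$.

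*Proof.* Write $\gamma$ for $N(0,I)$. Let $\omega$ be the supremum of $|\nu(A)-\gamma(A)|$ over all sets $A$ defined by one quadratic inequality. This class has VC dimension at most $(d+1)^2$. For a class of VC dimension $v$, the expected supremum is $O(\sqrt{v/R})$ (Vershynin, 2018, Theorem 8.3.23). Hence $\mathbb E\omega=O(d/\sqrt R)$.

Fix the points and a deterministic strategy. Let $\mathbb E_0$ refer to $x=0$. The likelihood ratio of the transcript is
$$\mathcal L(x)=\exp\Big(\langle u,x\rangle-\tfrac12\sum_t\langle b_t,x\rangle^2\Big),\qquad u=\sum_tb_ty_t .$$
If $y\sim N(0,1)$, $\|b\|^2\le\tau$ and $1/\lambda'=1/\lambda-2\tau>0$, a Gaussian integral gives
$$\mathbb Ee^{\lambda\|v+by\|^2}\le\sqrt{\lambda'/\lambda}\;e^{\lambda'\|v\|^2}.$$
Iterate this $n$ times, with $\tau=1/(8n)$, from $\lambda=2$ to $\lambda=4$. We obtain
$$\mathbb E_0\int\mathcal L^2\,d\gamma\le\mathbb E_0e^{2\|u\|^2}\le\sqrt2 .$$

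The superlevel sets of $\mathcal L$ are defined by quadratic inequalities. So the integrals of $\min\{\mathcal L,K\}$ under $\gamma$ and under $\nu$ differ by at most $K\omega$. Every event $A$ in the transcript therefore satisfies
$$\Pr\nolimits_\gamma(A)\le\Pr\nolimits_\nu(A)+K\omega+\sqrt2/K .$$
Take $K=R^{1/4}$. ∎

### 6.3 Proof of Theorem 6.1

By clocking the algorithm and checking its output, we may assume it always returns a feasible point in polynomial time. There are infinitely many squares $N$ for which 3SAT has no circuit of size $2^{N^{2/3}}$. Fix a large one, and set
$$J=\lfloor\sqrt q\rfloor,\qquad n=d^c,\qquad T=Jn,\qquad \kappa^2=\frac1{2J},\qquad \sigma^2=\frac{dJ}{16Nn}.$$
These choices give
$$\frac{\kappa^2\sigma^2r^2}q=\frac1{8n},\qquad Tr^2\sigma^2\le\frac d4,\qquad \sigma^2d\le\frac1{16}.\tag{9}$$

**The adversary.** Draw $\theta\sim N(0,\sigma^2I)$. There are $J$ stages of $n$ steps. Stage $\ell$ uses a formula $\varphi_\ell$ and a satisfying assignment, both chosen below.

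Let $\mathcal G_\ell$ contain all spikes, matrices, actions and rewards of the earlier stages. Inductively, the law of $\theta$ given $\mathcal G_\ell$ is Gaussian, say $N(\bar\theta_\ell,\Pi_\ell)$. With a fresh standard Gaussian $g$, the adversary sets
$$S_\ell=\kappa\,\Pi_\ell^{-1/2}(\theta-\bar\theta_\ell)+\sqrt{1-\kappa^2}\,g .$$
It then draws $X$ and $(e_i)$ conditionally on the spike (8) being $S_\ell$. To do so, it draws them unconditionally and shifts the $q$ selected columns by a common vector. It offers $D(\varphi_\ell,X)$ throughout the stage.

Given $\mathcal G_\ell$, the spike is a linear Gaussian observation of $\theta$, and $X$ carries no further information. So the posterior stays Gaussian, with
$$\Pi_{\ell+1}^{-1}=\frac{\Pi_\ell^{-1}}{1-\kappa^2}+\sum_{t\text{ in stage }\ell}x_tx_t^\top .\tag{10}$$
In particular, $\Pi_\ell\preceq\sigma^2I$.

**A stage can be imitated without its witness.** Given $\mathcal G_\ell$, stage $\ell$ has an equivalent description. First draw $X$ and $(e_i)$ unconditionally, and define $S_\ell$ by (8). Then, with a fresh standard Gaussian $g'$, let
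$$\theta=\bar\theta_\ell+\Pi_\ell^{1/2}\big(\kappa S_\ell+\sqrt{1-\kappa^2}\,g'\big).$$
In the *imitated* stage, we replace each of the $q$ summands of $S_\ell$ by a fresh Gaussian vector. Equivalently, $X$ is drawn independently of $\theta$. This makes sense for any formula and needs no witness.

Stop the stage when the first long action is chosen, and replace the summands one at a time. For one replacement, condition on $\mathcal G_\ell$, $X$, $g'$, the other summands and the algorithm's coins. Let $x$ be the remaining summand. Up to known shifts, the rewards are $\langle b_t,x\rangle+\eta_t$, where
$$b_t=\kappa q^{-1/2}\Pi_\ell^{1/2}x_t$$
before stopping and $b_t=0$ afterwards. By (9), Lemma 6.4 applies. Summing over the $q$ replacements, the probabilities of a long action in the real and imitated stages differ by $O(qdR^{-1/4})\le1/d$.

**Choosing the formulas.** Suppose the formulas and assignments for the stages before $\ell$ are fixed. For a formula $\varphi$, let $\pi(\varphi)$ be the probability of a long action in an imitated stage $\ell$ built from $\varphi$, following the real earlier stages. Put $\pi(\varphi)=0$ if its linear program is infeasible.

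With the earlier formulas and assignments as advice, this experiment can be sampled in time $2^{O(\sqrt N\log N)}$. By Lemma 6.3, $\pi(\varphi)\le e^{-d/4}$ whenever $\varphi$ is unsatisfiable.

If $\pi(\varphi)\ge1/d$ held for every satisfiable $\varphi$, then $O(d)$ repetitions would decide satisfiability with bounded error. Amplifying and fixing the coins would give a circuit of size $2^{O(\sqrt N\log N)}$, contrary to the choice of $N$. So some satisfiable $\varphi_\ell$ has $\pi(\varphi_\ell)<1/d$, and we use it in stage $\ell$.

With these choices, the probability that the algorithm ever plays a long action is at most $2J/d$.

**The regret.** If no long action precedes stage $\ell$, then (9) and (10) give
$$\operatorname{tr}\Pi_\ell^{-1}\le2\big(d/\sigma^2+Tr^2\big)\le4d/\sigma^2 .$$
By Jensen's inequality, $\operatorname{tr}\Pi_\ell^{1/2}\ge d\sigma/2$ in that case. In all cases,
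$$\mathbb E[\langle S_\ell,\theta\rangle\mid\mathcal G_\ell]=\kappa\operatorname{tr}\Pi_\ell^{1/2}\ge0 .$$
The point $S_\ell/(6\sqrt d)$ is available throughout the stage. So the optimal reward at each step has mean at least $(1-2J/d)\,\kappa\sigma\sqrt d/12$.

Let $\mathcal B$ be the event that $\|\theta\|>1$ or some polytope leaves the unit ball. It has probability at most $(J+1)e^{-d/4}$. The radii of the polytopes and $\|\theta\|/\sigma$ have polynomially bounded fourth moments. So $\mathcal B$ contributes $o(\kappa\sigma\sqrt d)$ to each expected reward.

Outside $\mathcal B$, Cauchy–Schwarz bounds the algorithm's expected reward at each step by
$$\big(r+\sqrt{2J/d}\big)\sigma\sqrt d=o(\kappa\sigma\sqrt d),$$
since $r\le2q^{-1/3}$ and $\kappa=\Theta(q^{-1/4})$. Therefore
$$\mathbb E[\mathcal R\,\mathbf 1_{\mathcal B^c}]=\Omega\big(T\kappa\sigma\sqrt d\big)=\Omega\big(d\sqrt{JT/N}\big)=\Omega\big(d^{9/8}\sqrt{T/N}\big).$$

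To obtain a legal adversary, offer $\{0\}$ from the first time a polytope would leave the unit ball. This changes nothing outside $\mathcal B$. By averaging, some fixed $\theta$ with $\|\theta\|\le1$ has at least this expected regret. Since $N\le d^{\alpha/2}$, the theorem follows. ∎

## 7 Conclusion and open problems

On adaptively chosen polytopes, the exponent of $d$ in the optimal regret is $1$ without computational limits. Under the non-uniform Exponential Time Hypothesis, it is $9/8$ in polynomial time. The efficient rate survives an unknown amount of corruption at an additive cost.

We do not claim that the term $d^{11/8}C$ is optimal. The known lower bound is of order $\sqrt d\,C$ up to logarithms (see Liu et al., 2024).

Our hard polytopes use auxiliary variables and up to $\exp(d^\alpha)$ inequalities. We do not know whether $9/8$ remains optimal for polytopes with $\operatorname{poly}(d)$ facets, or whether a uniform hardness assumption suffices.

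## References

- S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013. arXiv:1209.3352.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.
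- J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- P. Jain, S. Kowshik, D. Nagaraj and P. Netrapalli. Streaming linear system identification with reverse experience replay. *NeurIPS*, 2021.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- A. Joseph and A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.
- J. Krajíček, P. Pudlák and G. Takeuti. Bounded arithmetic and the polynomial hierarchy. *Ann. Pure Appl. Logic*, 1991.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang and X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*, 2021.
- Y. Li, E. Y. Lou and L. Shan. Stochastic linear optimization with adversarial corruption. arXiv, 2019.
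- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- C.-Y. Wei, C. Dann and J. Zimmert. A model selection approach for corruption robust reinforcement learning. *ALT*, 2022.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS*, 1991.
- R. Zhang, H. Hadiji and R. Combes. Tractable instances of bilinear maximization: implementing LinUCB on ellipsoids. arXiv:2511.07504, 2025.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.
- Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: made practical. *ICML*, 2022.

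## Appendix A: Concentration inequalities

The first lemma is the method of mixtures, as used by Abbasi-Yadkori et al. (2011).

**Lemma A.1.** Let $n\le n'$, let $a$ be determined at time $n$, and let $N=\sum_{n<s\le n'}w_sx_s\eta_s$. Conditionally on the first $n$ steps,
$$\mathbb E\,\frac{\exp\big(\frac12\|a+N\|^2_{V_{n'}^{-1}}\big)}{\sqrt{\det V_{n'}}}\le\frac{\exp\big(\frac12\|a\|^2_{V_n^{-1}}\big)}{\sqrt{\det V_n}} .$$

*Proof.* Since $w_s^2\le w_s$, every $z\in\mathbb R^d$ satisfies
$$\mathbb E\exp\big(\langle z,a+N\rangle-\tfrac12\|z\|_{V_{n'}}^2\big)\le\exp\big(\langle z,a\rangle-\tfrac12\|z\|_{V_n}^2\big).$$
Integrate over $z$. ∎

**Lemma A.2.** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-1/T$,
$$\sum_tX_t\le2\sum_t\bar X_t+\log T .$$

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_t(X_t-2\bar X_t)$ is a supermartingale. Apply Markov's inequality. ∎

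**Lemma A.3.** Let each $a_s\in\mathbb R^d$ be determined before $\eta_s$, and suppose $\sum_sa_sa_s^\top\preceq M$ for a fixed matrix $M$. For every convex Lipschitz function $f$ and $g\sim N(0,I)$,
$$\mathbb Ef\Big(\sum_sa_s\eta_s\Big)\le\mathbb Ef\big(5M^{1/2}g\big).$$

*Proof.* Let $\eta$ be centered with variance proxy 1, and let $g_0\sim N(0,1)$. For $\tau\ge0$,
$$\mathbb E(\eta-\tau)_+\le\int_\tau^\infty e^{-x^2/2}dx=\sqrt{2\pi}\Pr(g_0>\tau)\le4\,\mathbb E[g_0\mathbf 1\{g_0>\tau\}]\le\mathbb E(5g_0-\tau)_+ .$$
The second inequality uses $\mathbb E[g_0\mid g_0>\tau]\ge\sqrt{2/\pi}$. The same bound holds for $-\eta$. A convex Lipschitz function $\phi$ on $\mathbb R$ is an affine function plus a nonnegative mixture of the functions $(\pm x-\tau)_+$ with $\tau\ge0$. Hence $\mathbb E\phi(\eta)\le\mathbb E\phi(5g_0)$.

Applying this conditionally at each step shows that
$$\mathbb E_g\,f\Big(\sum_{s\le n}a_s\eta_s+5\Big(M-\sum_{s\le n}a_sa_s^\top\Big)^{1/2}g\Big)$$
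is a supermartingale in $n$. Its initial value is $\mathbb Ef(5M^{1/2}g)$. By Jensen's inequality, its final value is at least $f(\sum_sa_s\eta_s)$. ∎
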